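\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\eco}{econv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathbb{R}^{(T)}_+}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\DL}{\widetilde{D}_L}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
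\newtheorem{remark}{Remark}

\begin{document}

\title{Lagrange duality with $k$ multipliers in DC optimization:\\
the exact worst-case gap under Slater's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrange dual proposed by Fajardo and Vidal for minimizing a difference
$f-g$ of convex functions uses one multiplier for all the affine minorants of
$g$. We allow $k$ multipliers and determine how large the duality gap can be,
for real-valued lower semicontinuous $g$. With $m$ continuous convex
constraints satisfying Slater's condition, the worst gap, in units of the
linearization error of $g$, is exactly $\rho/(1+\rho)$. Here $\rho$ is the
least number such that every convex body $Q\subseteq\R^m$ can be covered by
$k$ translates of $-\rho Q$. We prove that this gap is
$(1+O(\log m/m))k^{-1/m}$ as $m\to\infty$, uniformly in $k$. In $\R^n$, with
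arbitrarily many constraints, the optimal order is $k^{-2/(2n-1)}$ when
$\nabla g$ is Lipschitz, $\dom f$ is bounded and the linearized problems have
no Fenchel--Lagrange gap. We also give a problem with infinitely many
constraints which satisfies all the hypotheses of the strong duality theorem of
Fajardo and Vidal and has a positive gap for every $k$.
\end{abstract}

\noindent\textbf{Keywords:} DC problem, Lagrange duality, duality gap,
generalized convex conjugation, finite adaptability, covering by homothets.

\medskip
\noindent\textbf{MSC Subject Classification.} 90C26, 49N15, 52C17, 26B25.

\section{Introduction}

A DC problem asks for the infimum of a difference $f-g$ of convex functions,
in our case subject to convex inequalities. Since the work of Toland
\cite{Tol}, the usual way to dualize it has been to replace $g$ by each of its
affine minorants in turn. Every such linearization is a convex problem and,
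under a regularity condition, has its own Lagrange multiplier. The outcome is
the Toland--Fenchel--Lagrange formula, an infimum over linearizations of a
maximum over multipliers; see \cite{DNV}.

Working with the $c$-conjugation scheme of \cite{MLVP}, and continuing
\cite{FRV,FV24}, Fajardo and Vidal \cite{FV25} introduced a dual problem
$(\DL)$ in which these operations come in the opposite order. One multiplier
must then serve all the linearizations. Their Theorem~5.3 asserts strong
duality for $(\DL)$ under closedness-type hypotheses. For continuous
real-valued constraints those hypotheses force the feasible set to be the whole
space (Remark~\ref{rem:H}), so one would like to know how much of the
conclusion is available under an ordinary assumption such as Slater's
condition. Moreover, the last step of their proof exchanges an infimum and a
maximum, and Example~\ref{ex:l2} shows that the theorem does not hold as
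stated.

We therefore ask what this exchange costs, and how much of the loss is
recovered by a dual problem $(\DL^k)$ which chooses $k$ multipliers in advance.
The gap is measured against the \emph{linearization error} $\Delta$ of $g$ on
$\dom f$ (Definition~\ref{def:Delta}). For instance, in $\R^n$ one has
$\Delta\le LD^2/2$ if $\nabla g$ is $L$-Lipschitz and $\dom f$ has diameter
$D$. Throughout, $g$ is real-valued and lower semicontinuous.

Our main result, Corollary~\ref{cor:main}, states that over all problems with
finite value, $0<\Delta<+\infty$ and $m$ continuous constraints satisfying
Slater's condition,
\begin{equation}\label{eq:intro}
 \sup\frac{v(P)-v(\DL^k)}{\Delta}=\frac{\rho(m,k)}{1+\rho(m,k)} .
\end{equation}
Here $\rho(m,k)$ is the least $\rho$ such that every convex body
$Q\subseteq\R^m$ is covered by $k$ translates of $-\rho Q$. These numbers have
been studied in discrete geometry \cite{JL,Lan}; for example, two constraints
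and two multipliers give the worst gap $4\Delta/7$. We also estimate
\eqref{eq:intro} for all $m$ and $k$. It follows that the number of multipliers
needed to guarantee a gap of at most $\eps\Delta$, with $0<\eps<1$, is
$\eps^{-m}$ up to factors polynomial in $m$. For $\eps=1/2$ at least
$2^m/(e(m+1))$ are required, even for polyhedral data.

As for earlier work, zero gap with one multiplier is characterized in
\cite{FV24}. Bounds on the standard Lagrangian gap by a measure of nonconvexity
go back to Aubin and Ekeland \cite{AE}; see also \cite{BT}. The case $k=1$ of
\eqref{eq:intro} is an estimate of that classical kind. Choosing $k$ responses
in advance is the \emph{finite adaptability} of Bertsimas and Caramanis
\cite{BC}, and multipliers are treated as adjustable variables for convex
maximization in \cite{SBBH}. That literature contains guarantees based on the
symmetry of a convex set \cite{BGS}, lower bounds for polynomially many
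policies \cite{EG}, convergence results \cite{KMM}, bounds on the number of
policies \cite{Kur}, and rates $O(k^{-\alpha/n})$ under a uniform H\"older
condition \cite{RWH}. Formula \eqref{eq:intro} gives the exact constant for
every $m$ and $k$. It involves neither the dimension of the space, nor a
modulus of continuity of $f$ or of the constraints, nor the size of the
multipliers. To our knowledge it is new.

Section~\ref{sec:pre} fixes the notation and recalls the covering results we
use. Section~\ref{sec:dual} introduces the dual problems. In
Section~\ref{sec:main} we prove \eqref{eq:intro} and estimate its right-hand
side. Section~\ref{sec:smooth} finds the optimal order of the gap for
semi-infinite problems in $\R^n$ with smooth $g$, bounded $\dom f$ and
gap-free linearizations. Section~\ref{sec:con} contains conclusions and open
questions.

\section{Preliminaries}\label{sec:pre}

Let $X\ne\{0\}$ be a separated locally convex space with dual $X^*$. We write
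$\delta_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere,
$\varphi^*$ for the Fenchel conjugate and $\oplus$ for the infimal convolution.
We abbreviate lower semicontinuous to lsc. In $\R^n$, the Euclidean norm is
$|\cdot|$, its closed unit ball is $\ball$, and $\mathbf 1=(1,\dots,1)$.

Put $W:=X^*\times X^*\times\R$. For $w=(u,y^*,\alpha)\in W$, the coupling
$c(x,w)$ equals $\la x,u\ra$ if $\la x,y^*\ra<\alpha$, and $+\infty$ otherwise.
The $c$-conjugate of a proper function $\varphi$ is
\begin{equation}\label{eq:cconj}
 \varphi^c(u,y^*,\alpha)=
 \begin{cases}
 \varphi^*(u),&\text{if }\la x,y^*\ra<\alpha\text{ for all }x\in\dom\varphi,\\
 +\infty,&\text{otherwise.}
 \end{cases}
\end{equation}

The following notions are needed only for the comparison with \cite{FV25}. A
proper function is \emph{e-convex} if it is a supremum of functions
$c(\cdot,w)-\beta$, as every proper lsc convex function is. The largest
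e-convex minorant of $\varphi$ is $\eco\varphi$. A subset of $W\times\R$ is
\emph{e$'$-convex} if it is the epigraph of a supremum of functions
$c(x,\cdot)-\beta$, as every $\epi\varphi^c$ is. Two proper functions satisfy
the additivity condition (AC) if
\[
 \eco(\varphi_1+\varphi_2)=\sup\{c(\cdot,w)-\beta:
 (w,\beta)\in\epi\varphi_1^c+\epi\varphi_2^c\}.
\]

We now turn to coverings. For a nonempty compact convex set $Q\subseteq\R^d$,
$y\in Q$ and $\eps\in[0,1]$, let
\[
 Q_\eps(y):=(1-\eps)y+\eps Q .
\]
These sets lie in $Q$ and increase with $\eps$. A finite set \emph{pierces} a
family of sets if it meets each member.

\begin{definition}
We denote by $\gamma(Q,k)$ the least $\eps\in[0,1]$ such that $k$ points pierce
$\{Q_\eps(y):y\in Q\}$, and by $\Gamma(d,k)$ the supremum of $\gamma(Q,k)$ over
all such sets $Q\subseteq\R^d$.
\end{definition}

The least $\eps$ exists by compactness and is an affine invariant of $Q$. By
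projection, $\gamma(Q,k)\le\gamma(Q\times[0,1],k)$, so the supremum can be
restricted to convex bodies, i.e., to sets with nonempty interior. The points
$z_1,\dots,z_k$ pierce the family if and only if
\begin{equation}\label{eq:cover}
 (1-\eps)Q\subseteq\bigcup_{i=1}^k(z_i-\eps Q).
\end{equation}
Hence $\Gamma(d,k)=\rho(d,k)/(1+\rho(d,k))$, with $\rho$ as in the
Introduction.

Clearly $\rho(1,k)=1/k$. The Minkowski--Radon inclusion $Q\subseteq-dQ$, valid
when the centroid of $Q$ is the origin and optimal for simplices, gives
$\rho(d,1)=d$. Furthermore, $\rho(2,2)=4/3$ by \cite{JL} and $\rho(2,7)=10/17$
by \cite{Lan}. Thus
\begin{equation}\label{eq:values}
 \Gamma(1,k)=\frac1{k+1},\qquad \Gamma(d,1)=\frac d{d+1},\qquad
 \Gamma(2,2)=\frac47,\qquad \Gamma(2,7)=\frac{10}{27},
\end{equation}
and $\Gamma(d,k)<1$ for all $d$ and $k$.

Let $\vartheta(Q)$ be the infimum of the densities of the coverings of $\R^d$
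by translates of a convex body $Q$, and let $\vartheta_d:=\sup_Q\vartheta(Q)$.
One has $\vartheta_1=1$ and $\vartheta_2=3/2$; see \cite{Far,Jan}.

\begin{theorem}[\cite{Rog,RZ}]\label{thm:RZ}
If $Q_1,Q_2\subseteq\R^d$ are convex bodies, then $Q_1$ can be covered by at
most $\vartheta(Q_2)\vol(Q_1-Q_2)/\vol(Q_2)$ translates of $Q_2$. Moreover,
$\vartheta_d\le d\log d+d\log\log d+5d$ for $d\ge3$.
\end{theorem}

\section{Dual problems}\label{sec:dual}

Our primal problem is
\begin{equation}\tag{$P$}
 \inf_{x\in A}\{f(x)-g(x)\},\qquad A:=\{x\in X:h_t(x)\le0,\ t\in T\}.
\end{equation}
We always assume that $T\neq\emptyset$, that $f$ and the $h_t$ are proper and
convex, that $A\cap\dom f\ne\emptyset$, and that $g:X\to\R$ is convex and lsc.
Multipliers belong to the cone $\RT$ of nonnegative finitely supported
families, and $\lambda h:=\sum_{\lambda_t>0}\lambda_th_t$. For finite $T$,
\emph{Slater's condition} means that some $x_0\in\dom f$ satisfies $h_t(x_0)<0$
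for all $t$. Continuous constraints are understood to be real-valued.

For an integer $k\ge1$, we consider
\begin{equation}\tag{$\DL^k$}
 \sup_{\lambda^1,\dots,\lambda^k\in\RT}\ \inf_{w\in\dom g^c}\ \max_{1\le i\le k}
 \big\{g^c(w)-(f^c\oplus(\lambda^ih)^c)(w)\big\},
\end{equation}
and denote its optimal value by $v_k$. For $k=1$ this is the problem $(\DL)$ of
\cite{FV25}. The infimum is written there over $W$, but it is evaluated over
$\dom g^c$; see \cite[Ex.~3.1]{FV25}. Over all of $W$, the convention
$(+\infty)-(+\infty)=-\infty$ of that paper would make it identically
$-\infty$.

Since $\dom g=X$, formula \eqref{eq:cconj} gives
$\dom g^c=\dom g^*\times\{0\}\times\,]0,+\infty[$. It also gives
$(f^c\oplus(\lambda h)^c)(u,0,\alpha)=(f^*\oplus(\lambda h)^*)(u)$ for
$\alpha>0$, as one sees by splitting $(0,\alpha)$ into two halves. For
$u\in\dom g^*$, define
\[
 \ell_u:=\la\cdot,u\ra-g^*(u),\qquad
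 q_u(\lambda):=g^*(u)-(f^*\oplus(\lambda h)^*)(u).
\]
Then $g=\sup_u\ell_u$ and
\[
 v_k=\sup_{\lambda^1,\dots,\lambda^k}\ \inf_{u\in\dom g^*}\ \max_i q_u(\lambda^i).
\]
The Toland--Fenchel--Lagrange value is
$v_\infty:=\inf_u\sup_\lambda q_u(\lambda)$.

We can write $q_u(\lambda)=\sup_{\xi\in X^*}\Phi_u(\xi,\lambda)$, where
\begin{equation}\label{eq:Phi}
 \Phi_u(\xi,\lambda):=\inf_{x\in\dom f}\{f(x)-\ell_u(x)+\la x,\xi\ra\}
 -(\lambda h)^*(\xi).
\end{equation}
This function is jointly concave, because
$(\theta\lambda+(1-\theta)\lambda')h=\theta\,\lambda h+(1-\theta)\lambda'h$ for
$0<\theta<1$. The Fenchel--Young inequality yields
\begin{equation}\label{eq:weak}
 q_u(\lambda)\le f(x)-\ell_u(x)+\lambda h(x)\quad\text{for all }x\in\dom f .
\end{equation}
Consequently $v_1\le v_2\le\dots\le v_\infty\le v(P)<+\infty$.

The absence of a Fenchel--Lagrange gap in the linearized problems is expressed
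by
\begin{equation}\tag{FL}
 (f+\delta_A)^*(u)=\inf_{\lambda\in\RT}(f^*\oplus(\lambda h)^*)(u)
 \quad\text{for all }u\in X^* .
\end{equation}
Under (FL), $\sup_\lambda q_u(\lambda)=\inf_A(f-\ell_u)$, and so
$v_\infty=v(P)$. Condition (FL) holds for finitely many continuous constraints
satisfying Slater's condition, by the Lagrange and Fenchel duality theorems
\cite[Sects.~2.8, 2.9]{Zal}. It also holds under the closedness condition of
\cite[Th.~3.1]{DNV}.

Next we define the unit in which gaps are measured.

\begin{definition}\label{def:Delta}
For $\omega\ge0$, let
$U_\omega:=\{u\in\dom g^*: g-\ell_u\le\omega\text{ on }\dom f\}$. The
\emph{linearization error} $\Delta\in[0,+\infty]$ is the infimum of those
$\omega$ for which every $u\in\dom g^*$ admits some $u'\in U_\omega$ with
$\ell_u\le\ell_{u'}$ on $\dom f$.
\end{definition}

Thus $\Delta$ bounds the error made on $\dom f$ by the linearizations of $g$,
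once dominated ones are discarded. It depends only on $g$ and $\dom f$, and it
vanishes when $g$ is affine.

\begin{lemma}\label{lem:Delta}
Let $X$ be normed and let $\dom f$ have diameter at most $D<+\infty$.
\begin{itemize}
\item[i)] If $g$ is $L$-Lipschitz, then $\Delta\le2LD$.
\item[ii)] If $X=\R^n$ and $\nabla g$ is $L$-Lipschitz, then $\Delta\le LD^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $u\in\dom g^*$, put $\kappa:=\inf_{\dom f}(g-\ell_u)\ge0$. As $g$ is
continuous, the sandwich theorem provides $u'\in\dom g^*$ with
$\ell_u+\kappa\le\ell_{u'}$ on $\dom f$. Hence $g-\ell_{u'}$ is nonnegative on
$X$ and has infimum $0$ on $\dom f$. In case i) this function is
$2L$-Lipschitz. In case ii) it vanishes, together with its gradient, at some
point of $\cl\dom f$. Both bounds follow.
\end{proof}

To compare with \cite{FV25}, put $K:=\bigcup_\lambda\epi(\lambda h)^c$ and
$\B:=\{x:(\eco\lambda h)(x)\le0\text{ for all }\lambda\in\RT\}$. Theorem~5.3 of
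that paper asserts $v(P)=v_1$, with attainment, when $g$ is e-convex and
\begin{itemize}
\item[(H)] $f$ and $\delta_\B$ satisfy (AC), the sets $K$ and $\epi f^c+K$ are
e$'$-convex, and $v(P)=\inf_\B(f-g)$.
\end{itemize}
Its proof gives $v(P)=v_\infty$. The following example shows that (H) does not
imply $v(P)=v_k$ for any finite $k$.

\begin{example}\label{ex:l2}
Let $X=\ell^2$, with unit vectors $e_j$, and let
$C:=\{x\ge0:\sum_jx_j\le1\}$. Take $T=X\times X$ and
\[
 f=\delta_C,\qquad g(x)=\sup_jx_j,\qquad
 h_{(p,y)}=\la\cdot,p\ra+\delta_{\{x:\la x,y\ra\le1\}} .
\]
All these functions are lsc and convex, so $\B=A=\{0\}$ and $v(P)=0$.

Let $E:=\epi\delta_{\{0\}}^c=X\times X\times\,]0,+\infty[\,\times[0,+\infty[$.
Since $f$ and every $\lambda h$ vanish at $0$, both $\epi f^c$ and $K$ lie in
$E$. Each $(p,y,\alpha,\beta)\in E$ belongs to $\epi(h_{(p,2y/\alpha)})^c$, so
$K=E$. Also $(0,0,\alpha,0)\in\epi f^c$ for all $\alpha>0$, so $\epi f^c+E=E$.
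Thus both sets in (H) are e$'$-convex, and both sides of (AC) equal
$\delta_{\{0\}}$. Hence (H) holds.

We have $g^*=\delta_C$. On $C$, the function $g$ and all the $\ell_u$ take
values in $[0,1]$, so $\Delta\le1$ and $q_u(0)\ge-1$. Since $e_j\to0$ weakly,
$\lambda h(e_j)\to0$ for each fixed $\lambda$. By \eqref{eq:weak},
\[
 q_{e_j}(\lambda)\le-1+\lambda h(e_j)\longrightarrow-1 .
\]
Therefore $v_k=-1<v(P)$ for every $k$. \qed
\end{example}

\begin{remark}\label{rem:H}
If all the $h_t$ are continuous, then (H) forces $A=X$. Indeed, the
e$'$-convexity of $K$ gives $K=\epi\delta_A^c$ by \cite[Prop.~4.1]{FRV}. Every
element of $K$ has $y^*=0$ by \eqref{eq:cconj}, so the closed convex set $A$ is
contained in no half-space. Ordinary constraint systems therefore lie outside
(H), and we shall work with (FL).
\end{remark}

\section{Duality results for $(P)-(\DL^k)$}\label{sec:main}

\subsection{Upper bound}

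The idea is that the relevant dual functions $q_u$ are concave and uniformly
close to one another. This forces their superlevel sets to contain homothets of
one common convex set.

\begin{lemma}\label{lem:pierce}
Let $M\subseteq\R^d$ be convex, $\beta\in\R$ and $\omega\ge0$. Let
$\varphi_u:M\to[-\infty,+\infty[$, $u\in U$, be a nonempty family of concave
functions with $\varphi_u\ge\varphi_{u'}-\omega$ for all $u,u'\in U$. Suppose
that $\varphi_u(y_u)\ge\beta$ for a bounded family of points $y_u\in M$. Then,
for each $\eps\in\,]\Gamma(d,k),1[$, there are $z_1,\dots,z_k\in M$ such that
\[
 \max_i\varphi_u(z_i)\ge\beta-\eps\omega\quad\text{for all }u\in U .
\]
\end{lemma}

\begin{proof}
Let $Q^0:=\conv\{y_u:u\in U\}$ and $Q:=\cl Q^0$. Since
$\varphi_u(y_{u'})\ge\beta-\omega$ for all $u,u'$, concavity gives
$\varphi_u\ge\beta-\omega$ on $Q^0$.

Put $\eps_0:=\Gamma(d,k)$ and let $\bar z_1,\dots,\bar z_k\in Q$ pierce the sets
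$Q_{\eps_0}(y)$. Fix $y_0\in\ri Q^0$, define $\eta\in\,]0,1[$ by
$1-\eps=(1-\eta)(1-\eps_0)$, and set $z_i:=(1-\eta)\bar z_i+\eta y_0\in Q^0$.

Given $u$, we have $\bar z_i=(1-\eps_0)y_u+\eps_0y$ for some $i$ and some
$y\in Q$. Then $z_i=(1-\eps)y_u+\eps y'$, where
\[
 y':=\frac{(1-\eta)\eps_0\,y+\eta\,y_0}{(1-\eta)\eps_0+\eta}\in\ri Q^0 .
\]
Hence $\varphi_u(z_i)\ge(1-\eps)\beta+\eps(\beta-\omega)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Delta<+\infty$ and assume one of the following:
\begin{itemize}
\item[i)] $T$ has $d$ elements and Slater's condition holds;
\item[ii)] $X=\R^n$ and $d=\min\{n,\operatorname{card}T\}$.
\end{itemize}
Then $v_k\ge v_\infty-\Gamma(d,k)\Delta$ for all $k\ge1$. If \textup{(FL)} also
holds, then $v_k\ge v(P)-\Gamma(d,k)\Delta$.
\end{theorem}

\begin{proof}
We may suppose $v_\infty\in\R$. Fix $\beta<v_\infty$, $\omega>\Delta$ and
$\eps\in\,]\Gamma(d,k),1[$. By \eqref{eq:Phi}, for any $r\in\R$,
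\begin{equation}\label{eq:compare}
 \ell_u\le\ell_{u'}+r\text{ on }\dom f\quad\Longrightarrow\quad
 \Phi_u\ge\Phi_{u'}-r\ \text{ and }\ q_u\ge q_{u'}-r .
\end{equation}
With $r=0$, this shows that the infimum defining $v_k$ can be restricted to
$U_\omega$. For $u,u'\in U_\omega$ it applies with $r=\omega$, since
$\ell_u\le g\le\ell_{u'}+\omega$ on $\dom f$. For each $u\in U_\omega$, choose
$(\xi_u,\lambda_u)$ with $\Phi_u(\xi_u,\lambda_u)\ge\beta$.

\emph{i)} At a Slater point $x_0$, inequality \eqref{eq:weak} gives
\[
 \beta\le f(x_0)-g(x_0)+\omega+\lambda_uh(x_0),
\]
so the family $(\lambda_u)$ is bounded. Lemma~\ref{lem:pierce}, applied to the
concave functions $q_u$ on $\R^d_+$, yields $v_k\ge\beta-\eps\omega$.

\emph{ii)} Fix $\eta>0$ and $u_0\in U_\omega$. The bounded affine functions on
$\dom f$ form a finite-dimensional space with the supremum norm. In this space
the functions $\ell_u-\ell_{u_0}$, $u\in U_\omega$, have norm at most $\omega$.
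So there is a finite set $U\subseteq U_\omega$ such that each $\ell_u$ with
$u\in U_\omega$ is within $\eta$, on $\dom f$, of some $\ell_{u'}$ with
$u'\in U$. By \eqref{eq:compare}, passing from $U$ to $U_\omega$ costs at most
$\eta$.

If $\operatorname{card}T\le n$, we apply Lemma~\ref{lem:pierce} to the finitely
many functions $q_u$, $u\in U$, and obtain $v_k\ge\beta-\eps\omega-\eta$.

Otherwise we apply it on $\R^n$ to
$\varphi_u:=\sup_\lambda\Phi_u(\cdot,\lambda)$, $u\in U$, with $y_u=\xi_u$.
These functions are concave, and they are bounded above by \eqref{eq:weak} at a
point of $A\cap\dom f$. For the resulting points $z_i$, the numbers
$\inf_\lambda(\lambda h)^*(z_i)$ exceed $-\infty$ because $A\neq\emptyset$.
Choose $\lambda^i$ with
\[
 (\lambda^ih)^*(z_i)\le\inf_\lambda(\lambda h)^*(z_i)+\eta .
\]
In \eqref{eq:Phi} the term containing $\lambda$ does not depend on $u$. Hence
$q_u(\lambda^i)\ge\varphi_u(z_i)-\eta$ for all $u\in U$ at once, and
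$v_k\ge\beta-\eps\omega-2\eta$.

In every case we conclude by letting $\eta\downarrow0$,
$\beta\uparrow v_\infty$, $\omega\downarrow\Delta$ and
$\eps\downarrow\Gamma(d,k)$.
\end{proof}

\begin{remark}
Slater's condition cannot be dropped from i). In Example~\ref{ex:l2}, keep $f$
and $g$ and use the single constraint $h(x)=\sum_j2^{-j}x_j$. For $u\in C$,
$q_u(\lambda)=\min\{0,\inf_j(\lambda2^{-j}-u_j)\}$ tends to $0$ as
$\lambda\to+\infty$. Thus $v_\infty=v(P)=0$, whereas taking $u=e_j$ shows that
$v_k=-1$ for all $k$.
\end{remark}

\subsection{Lower bound}

We now show that every covering problem \eqref{eq:cover} can be encoded in a DC
problem, so that nothing is lost in Theorem~\ref{thm:upper}~i).

\begin{theorem}\label{thm:lower}
Let $m,k\ge1$ and $0<\eps<\Gamma(m,k)$. There is a finite-dimensional problem
$(P)$, with polyhedral $f$ and $g$ and with $m$ linear constraints satisfying
Slater's condition, such that
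\[
 \Delta\le1,\qquad v(P)=0,\qquad v_k\le-\eps .
\]
\end{theorem}

\begin{proof}
Choose $Q\subseteq\R^m$ with $\gamma(Q,k)>\eps$ and translate it into $\R^m_+$.
The compact sets
\[
 \{(z_1,\dots,z_k)\in Q^k:z_i\in Q_\eps(y)\text{ for some }i\},\qquad y\in Q,
\]
have empty intersection. Hence there is a finite set $Y\subseteq Q$ such that
no $k$ points of $\R^m$ pierce $\{Q_\eps(y):y\in Y\}$.

Let $X:=\R^m\times\R\times\R^Y$, with points $x=(a,b,s)$, and define
\begin{gather*}
 C:=\{(a,b,s):s\in[0,1]^Y,\ \la y,a\ra+b+s_y\ge0\text{ for all }y\in Y\},\\
 f(x):=b+\delta_C(x),\qquad g(x):=\max_{y\in Y}(-s_y),\qquad
 h_t(x):=a_t\quad(t=1,\dots,m).
\end{gather*}
For large $b$, the point $(-\mathbf 1,b,0)$ is a Slater point. If $x\in A\cap C$,
then $b+s_y\ge-\la y,a\ra\ge0$ for all $y\in Y$, so $f(x)-g(x)\ge0$. Equality
holds at the origin, whence $v(P)=0$.

The conjugate $g^*$ is the indicator function of the convex hull of the
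functionals $u_y:x\mapsto-s_y$. Thus $g$ and all the $\ell_u$ take values in
$[-1,0]$ on $C$, and $\Delta\le1$.

We claim that, for $y\in Y$ and $\lambda\in\R^m_+$,
\begin{equation}\label{eq:claim}
 \lambda\notin Q_\eps(y)\quad\Longrightarrow\quad q_{u_y}(\lambda)<-\eps .
\end{equation}
By strict separation, there are $a\in\R^m$ and $\mu<\min_{z\in Q}\la z,a\ra$
with
\[
 \la\lambda,a\ra<(1-\eps)\la y,a\ra+\eps\mu .
\]
After rescaling $(a,\mu)$, we may assume $\la y,a\ra-\mu=1$. Put
$b:=-\la y,a\ra$. The affine function $z\mapsto\la z,a\ra+b$ vanishes at $y$, is
at least $-1$ on $Q$, and is less than $-\eps$ at $\lambda$. Let $s_y:=0$ and
$s_{y'}:=1$ for $y'\ne y$. Then $(a,b,s)\in C$, and \eqref{eq:weak} gives
\[
 q_{u_y}(\lambda)\le b+s_y+\la\lambda,a\ra<-\eps ,
\]
which proves \eqref{eq:claim}.

Any $k$ multipliers all miss some $Q_\eps(y)$ with $y\in Y$. By
\eqref{eq:claim}, $v_k\le-\eps$.
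\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
Let $m,k\ge1$. Over all problems $(P)$ with $v(P)\in\R$, $0<\Delta<+\infty$ and
$m$ continuous constraints satisfying Slater's condition,
\[
 \sup\frac{v(P)-v_k}{\Delta}=\Gamma(m,k).
\]
The supremum is unchanged if only finite-dimensional problems with polyhedral
$f$, $g$ and linear constraints are admitted.
\end{corollary}

\begin{proof}
These problems satisfy (FL), so Theorem~\ref{thm:upper} gives one inequality.
The problems of Theorem~\ref{thm:lower} have a positive gap, hence $\Delta>0$
by Theorem~\ref{thm:upper}, and they give the other.
\end{proof}

\begin{remark}
The same constant is obtained if $f^c\oplus(\lambda h)^c$ is replaced in
$(\DL^k)$ by $(f+\lambda h)^c$, as in the dual of \cite{FV24}. This replacement
can only increase $q_u$, and it preserves \eqref{eq:weak}, the only property of
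$q_u$ used in Theorem~\ref{thm:lower}.
\end{remark}

\subsection{The size of the gap}

Some values of $\Gamma$ are listed in \eqref{eq:values}. For a general lower
bound, comparing volumes in \eqref{eq:cover} gives only
$k\eps^m\ge(1-\eps)^m$, which is vacuous for $\eps\ge1/2$. We remove the
exponential factor $(1-\eps)^m$ by using a measure which charges the faces of a
simplex.

\begin{theorem}\label{thm:size}
For all $m,k\ge1$,
\[
 \frac1{e(m+1)}\le k\,\Gamma(m,k)^m\le\vartheta_m .
\]
Moreover, $k\,\Gamma(m,k)^m\to\vartheta_m$ as $k\to\infty$, for each fixed $m$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\eps:=(\vartheta_m/k)^{1/m}$. We may assume $\eps<1$.
For a convex body $Q$, apply Theorem~\ref{thm:RZ} to $Q_1=(1-\eps)Q$ and
$Q_2=-\eps Q$. Since $Q_1-Q_2=Q$, at most $\vartheta_m\eps^{-m}=k$ translates
are needed in \eqref{eq:cover}.

\emph{Lower bound.} Consider the $m$-dimensional simplex
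$S:=\{y\in\R^{m+1}_+:\|y\|_1=1\}$. Put $\eps:=\gamma(S,k)>0$ and let
$z_1,\dots,z_k\in S$ pierce the sets $S_\eps(y)$. If $\eps\ge m/(m+1)$, then
$k\eps^m\ge1/e$. Otherwise set
\[
 \tau:=(1+1/m)\eps\in\,]\eps,1[,\qquad p:=\frac1{1-\tau}>\frac1{1-\eps}.
\]

Let $\nu$ be the measure on $[0,+\infty[$ with $\nu([0,t])=e^t$, that is, a unit
mass at $0$ plus $e^t\,dt$. Then $\int e^{-pt}\,d\nu(t)=p/(p-1)=1/\tau$. Let
$\mu$ be the product of $m+1$ copies of $\nu$.

Each $y\in S$ satisfies $(1-\eps)y\le z_i$ coordinatewise for some $i$.
Therefore $\{y\ge0:\|y\|_1\le r\}$ is covered by the $k$ boxes
$[0,rz_i/(1-\eps)]$. Each box has $\mu$-measure exactly $e^{r/(1-\eps)}$,
because $\|z_i\|_1=1$. By Tonelli's theorem,
\begin{align*}
 \tau^{-(m+1)}=\int e^{-p\|y\|_1}\,d\mu(y)
 &=p\int_0^\infty e^{-pr}\mu\{\|y\|_1\le r\}\,dr\\
 &\le\frac{kp}{p-1/(1-\eps)}=\frac{k(1-\eps)}{\tau-\eps}\le\frac{km}{\eps}.
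\end{align*}
Thus $k\eps^m\ge(m+1)^{-1}(1+1/m)^{-m}\ge1/(e(m+1))$.

\emph{The limit.} Fix a convex body $Q$ and put $R_k:=1/\Gamma(m,k)-1$. By the
upper bound, $R_k\to\infty$. By \eqref{eq:cover}, $R_kQ$ is covered by $k$
translates of $-Q$.

Fix $s>0$ and a number $b$ larger than the diameter of $Q$. Among the cubes
$[0,s]^m+(s+b)j$, $j\in\mathbb Z^m$, the number contained in $R_kQ$ is
$(1+o(1))R_k^m\vol(Q)/(s+b)^m$. No translate meets two of these cubes. Each of
them is met by at least $\vartheta(Q)s^m/\vol(Q)$ translates, since repeating
those translates along $s\mathbb Z^m$ covers $\R^m$, and
$\vartheta(-Q)=\vartheta(Q)$. It follows that
\[
 \liminf_{k\to\infty}k\,\Gamma(m,k)^m=\liminf_{k\to\infty}kR_k^{-m}
 \ge\vartheta(Q)\Big(\frac s{s+b}\Big)^m .
\]
Let $s\to\infty$ and take the supremum over $Q$.
\end{proof}

Combining this with the estimate of $\vartheta_m$ in Theorem~\ref{thm:RZ}, we
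obtain the following.

\begin{corollary}
For the problems of Corollary~\ref{cor:main}, the following statements hold.
\begin{itemize}
\item[i)] The worst relative gap is $(1+O(\log m/m))\,k^{-1/m}$ as
$m\to\infty$, uniformly in $k\ge1$.
\item[ii)] For $0<\eps<1$, the least $k$ which guarantees
$v(P)-v_k\le\eps\Delta$ satisfies
\[
 \frac{\eps^{-m}}{e(m+1)}\le k\le\lceil\vartheta_m\eps^{-m}\rceil .
\]
\end{itemize}
\end{corollary}

For two constraints, Theorem~\ref{thm:size} shows that the worst relative gap
is asymptotic to $\sqrt{3/(2k)}$. According to the recent preprint \cite{OAI},
which our proofs do not use, $m\log m$ is the true order of $\vartheta_m$.

The dimension of the problems in Theorem~\ref{thm:lower} depends on $k$. The
next example, a $d$-dimensional version of a familiar one in finite
adaptability (see \cite{SGW}), shows that the order $k^{-1/d}$ in
Theorem~\ref{thm:upper}~ii) is attained by a fixed problem.

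\begin{example}\label{ex:dim}
In $X=\R^d$, take $f(x)=\delta_\ball(x)-\la x,\mathbf 1\ra$, $g(x)=|x|$ and
$h_t(x)=x_t$ for $t=1,\dots,d$. Slater's condition holds and $\Delta\le2$. On
$A\cap\ball$ we have $f(x)-g(x)=\|x\|_1-|x|$, so $v(P)=0$. Moreover,
$\dom g^*=\ball$ and
\[
 q_u(\lambda)=-|\lambda-\mathbf 1-u| .
\]
If $k$ balls of radius $r$ cover $\ball$, then $kr^d\ge1$. Hence
$v(P)-v_k\ge k^{-1/d}\ge\frac12k^{-1/d}\Delta$.

We may add idle variables or repeat constraints. So, for $m$ continuous
constraints in $\R^n$ under Slater's condition, the worst relative gap lies
between $\frac12k^{-1/d}$ and $(\vartheta_d/k)^{1/d}\le3k^{-1/d}$, where
$d=\min\{m,n\}$. \qed
\end{example}

\section{Duality results for smooth $g$}\label{sec:smooth}

All the lower bounds so far use a nonsmooth $g$. We first check that smoothness
does not improve the exponent $1/m$.

\begin{example}
On $\R^m\times\R^m$, take $h_t(x,y)=y_t$ for $t=1,\dots,m$, and
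\[
 f(x,y)=\tfrac12|x+y|^2-2\la y,\mathbf 1\ra+\delta_{2\ball\times\ball}(x,y),
 \qquad g(x,y)=\tfrac12|x|^2+\tfrac12|y|^2 .
\]
Slater's condition holds, and $\Delta\le10$ by Lemma~\ref{lem:Delta}. On
$A\cap\dom f$ we have $f-g=\la x,y\ra+2\|y\|_1\ge0$, so $v(P)=0$. For
$u\in\ball$, inequality \eqref{eq:weak} at the points $(u-y,y)$, $y\in\ball$,
gives
\[
 q_{(u,0)}(\lambda)\le\min_{y\in\ball}\la y,u+\lambda-2\cdot\mathbf 1\ra
 =-|u+\lambda-2\cdot\mathbf 1| .
\]
As in Example~\ref{ex:dim}, $v(P)-v_k\ge k^{-1/m}$ for every $k$. \qed
\end{example}

The exponent $1/n$, which governs semi-infinite problems, does improve. It
becomes $1/(n-\frac12)$.

\begin{theorem}\label{thm:smooth}
Let $X=\R^n$ and let $T$ be arbitrary. Suppose that \textup{(FL)} holds, that
$\dom f$ has diameter at most $D$, and that $\nabla g$ is $L$-Lipschitz, where
$0<D,L<+\infty$. Then
\[
 v(P)-v_k\le M_nLD^2\,k^{-2/(2n-1)}\quad\text{for all }k\ge1,
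\]
with $M_n$ depending only on $n$. For each $n$, there is such a problem, with
affine constraints, $L=1$ and $D=4$, for which
$v(P)-v_k\ge\frac12k^{-2/(2n-1)}$ for all $k\ge1$.
\end{theorem}

\begin{proof}
After translating and rescaling, we may assume $L=D=1$ and
$\dom f\subseteq\ball$. Since $f$ has an affine minorant, $v(P)$ is finite, and
$f^*$ and $(f+\delta_A)^*$ are finite and $1$-Lipschitz. Put
\[
 p(u):=\inf_A(f-\ell_u),\qquad E:=\cl(A\cap\ball),\qquad
 \Sigma:=\nabla g(\bd E).
\]
Call $u\in\dom g^*$ \emph{critical} if $q_u(0)=\inf_X(f-\ell_u)<v(P)$. The
multiplier $0$ serves every other $u$ without loss.

\emph{Step 1.} We show that each critical $u$ satisfies
\begin{equation}\label{eq:slack}
 p(u)\ge v(P)+\tfrac12\dist(u,\Sigma)^2 .
\end{equation}
Take $z\in\dom f$ with $(f-\ell_u)(z)<v(P)$. Since $f-\ell_u\ge v(P)$ on $A$, we
have $z\notin A$. Let $x\in A\cap\dom f$, and let $\bar x$ be the point of
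$\cl([x,z]\cap A)$ nearest to $z$. Then $\bar x\in E$ and $\bar x$ is not
interior to $A$, so $\bar x\in\bd E$. For $x'\in[x,z]\cap A$, convexity gives
\[
 (f-\ell_u)(x)\ge(f-\ell_u)(x')\ge v(P)+(g-\ell_u)(x').
\]
The function $g-\ell_u$ is nonnegative and has a $1$-Lipschitz gradient, so
$(g-\ell_u)(\bar x)\ge\frac12|\nabla g(\bar x)-u|^2$. Letting $x'\to\bar x$ and
taking the infimum over $x$ proves \eqref{eq:slack}.

\emph{Step 2.} Fix $\eta>0$. By (FL), each $u'\in\R^n$ has a multiplier
$\lambda(u')$ with
\[
 (f^*\oplus(\lambda(u')h)^*)(u')\le(f+\delta_A)^*(u')+\eta .
\]
Using the Lipschitz property of $f^*$ and $(f+\delta_A)^*$, and then
\eqref{eq:slack}, we obtain for critical $u$
\begin{equation}\label{eq:transfer}
 q_u(\lambda(u'))\ge p(u)-2|u-u'|-\eta
 \ge v(P)+\tfrac12\dist(u,\Sigma)^2-2|u-u'|-\eta .
\end{equation}

\emph{Step 3.} The metric projection onto $E$ maps the sphere of radius $2$ onto
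$\bd E$. Hence $\Sigma$ is a $1$-Lipschitz image of that sphere and, for
$0<r\le8$, is covered by $O_n(r^{1-n})$ balls of radius $r$. Also, $\Sigma$ has
diameter at most $2$.

Put $r_j:=8\cdot2^{-j}$ for $j\ge0$. A ball of radius $2r_j$ is covered by
$O_n(r_j^{-n})$ balls of radius $r_j^2/16$. So there is a set $N_j$ of
$O_n(r_j^{1-2n})$ points such that each $u$ with $\dist(u,\Sigma)\le r_j$ lies
within $r_j^2/16$ of $N_j$.

Fix $u_0\in\Sigma$ and an integer $J\ge0$. We use the multipliers $0$,
$\lambda(u_0)$ and $\lambda(u')$ for $u'\in N_0\cup\dots\cup N_J$. Their number
is at most $M2^{J(2n-1)}$, where $M$ depends only on $n$. Let $u$ be critical
and put $r:=\dist(u,\Sigma)$.
\begin{itemize}
\item If $r\ge8$, then $2|u-u_0|\le2r+4\le r^2/2$.
\item If $r_{j+1}\le r\le r_j$ with $j<J$, then some $u'\in N_j$ satisfies
$2|u-u'|\le r_j^2/8\le r^2/2$.
\item If $r\le r_J$, then some $u'\in N_J$ satisfies $2|u-u'|\le8\cdot4^{-J}$.
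\end{itemize}
By \eqref{eq:transfer}, and since $\eta$ is arbitrary, $v(P)-v_k\le8\cdot4^{-J}$
whenever $k\ge M2^{J(2n-1)}$. For $k\ge M$, the largest such $J$ gives
\[
 v(P)-v_k\le32\,(M/k)^{2/(2n-1)} .
\]
This also holds for $k<M$, since $v(P)-v_k\le1/2$ by
Theorem~\ref{thm:upper}~ii) and Lemma~\ref{lem:Delta}.

\emph{Sharpness.} Let $T$ be the unit sphere of $\R^n$ and take
\[
 f=\delta_{2\ball},\qquad g(x)=\tfrac12|x|^2,\qquad h_t(x)=\la x,t\ra-1 .
\]
Then $A=\ball$ and $v(P)=-1/2$. With $\xi_\lambda:=\sum_t\lambda_tt$, we have
$|\xi_\lambda|\le\sum_t\lambda_t$, and therefore
\[
 (f^*\oplus(\lambda h)^*)(u)=2|u-\xi_\lambda|+\sum_t\lambda_t
 \ge|u|+|u-\xi_\lambda| .
\]
The value $|u|=(f+\delta_A)^*(u)$ is attained by placing the mass $|u|$ at
$t=u/|u|$, or by $\lambda=0$ if $u=0$. So (FL) holds. Furthermore,
\[
 q_u(\lambda)\le v(P)+\tfrac12(|u|-1)^2-|u-\xi_\lambda| .
\]
If $v(P)-v_k<\eps$, it follows that $k$ balls of radius $2\eps$ cover the shell
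$\{u:1\le|u|\le1+\sqrt{2\eps}\}$. Comparing volumes,
\[
 k(2\eps)^n\ge(1+\sqrt{2\eps})^n-1\ge\sqrt{2\eps},
\]
which means that $\eps\ge\frac12k^{-2/(2n-1)}$.
\end{proof}

\section{Conclusions}\label{sec:con}

The strong duality statement of \cite[Th.~5.3]{FV25} cannot be restored by any
finite number of multipliers, either under its own hypotheses or under Slater's
condition. For $m$ continuous constraints under Slater's condition, and
real-valued lsc $g$ with finite linearization error, the correct replacement is
$v_k\ge v(P)-\Gamma(m,k)\Delta$, and the constant is optimal for every $m$ and
$k$. Computing the worst gap is thus the same problem as covering convex bodies
by their negative homothets.

Two questions remain open. When the dimension $n$ is fixed as well as $m$,
Example~\ref{ex:dim} determines the worst gap only up to an absolute factor.
For smooth $g$, we have found the optimal exponent when only $m$ or only $n$ is
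restricted, but we do not know it in general when $m$ is finite and $n<2m$.

\end{document}
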